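# The minimax misclustering rate of robust spectral clustering with rank statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately latent blocks can be recovered from a symmetric data matrix whose entries have arbitrary, unknown distributions, when signal strength is measured by expected ranks. Cape, Yu, and Liao (2024) proved a polynomial error bound for spectral clustering of the rank-transformed matrix and asked for the optimal rate. We give three results. First, their method has exponentially small error and is uniformly strongly consistent, with no need for their eigenvalue condition of order $n^{3/4}$. Second, a spectral method based on two rank scores has exponentially small error under a separation condition alone, allowing rank-deficient models, ties, and many blocks of unequal sizes. Third, for weak signals the exponent of the second method is minimax optimal, including its constant, which yields a sharp threshold for exact recovery. For $K$ equal blocks and smallest population eigenvalue of modulus at least $\gamma_0$, where $\sqrt n\ll\gamma_0\ll n/K$, the minimax error is

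$$\exp\left\{-(1+o(1))\,\frac{3K^4}{3K^4-12K^2+16}\cdot\frac{K\gamma_0^2}{n}\right\}.$$

## 1. Introduction and background

This paper concerns the recovery of latent groups from a large symmetric data matrix, such as the adjacency matrix of a weighted network. Spectral clustering groups the rows of a truncated eigendecomposition, and it is well understood when the entries are independent and light-tailed (McSherry, 2001; Lei and Rinaldo, 2015). Under heavy tails, a few extreme entries can dominate the leading eigenvectors.

Cape, Yu, and Liao (2024) address this difficulty by replacing each entry with its normalized rank. Their main theorem treats $n$ nodes in $K\le\sqrt n$ blocks with absolutely continuous distributions. It requires the population rank matrix to have a $K$-th eigenvalue of modulus $\gamma\gtrsim n^{3/4+\nu}$. It bounds the sum of the blockwise error proportions by a multiple of $Kn^{1+\nu}/\gamma^2$, with probability at least $1-n^{-\nu}$. Liao and Cape (2025) subsequently proved operator norm concentration at the optimal order $\sqrt n$, for use in hypothesis testing. Inserted into the argument of Lei and Rinaldo, such a bound removes the $n^{3/4}$ condition but still gives the polynomial error $Kn/\gamma^2$.

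Sharp exponential rates are known in more restrictive models. For Bernoulli blockmodels, see Zhang and Zhou (2016) and Gao et al. (2017) for minimax rates, Zhang (2023) and Zhou (2026) for spectral methods, and Ding et al. (2026) for symmetric models within a factor $\log K$ of the Kesten–Stigum threshold. For weighted networks, Xu, Jog, and Loh (2020) obtain a Rényi divergence exponent, assuming one within-block density, one between-block density, and regularity conditions on both. Without a full-rank assumption, Vu (2018) proves exact recovery in Bernoulli models by sample splitting, with unspecified constants. These results do not identify the optimal error over the nonparametric model for which rank statistics are intended.

### 1.1 Overview and contributions

Theorem 2 strengthens the consistency theorems of Cape et al. for their own embedding. Under the hypotheses of their main theorem, it shows that with high probability no node at all is misclustered. Our main results are Theorems 3 and 4. They replace the eigenvalue condition by a weaker separation condition and determine the minimax error exponent. The constant in that exponent is particular to ranks. It arises because a large fraction of the entries cannot all have extreme ranks.

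Several ingredients are borrowed. Approximating ranks by independent variables goes back to Chernoff and Savage (1958) and Hájek (1968), and Liao and Cape (2025) apply it to matrices. Our perturbation argument adapts the leave-one-out method (Abbe et al., 2020; Zhang and Zhou, 2024). Eigenvalue thresholding and the separation scale $\sqrt{n/n_{\min}}$ come from Chatterjee (2015) and Vu (2018). Our second score is that of Mood (1954), and combining location and scale scores follows Lepage (1971). The lower bounds use the single-node testing idea of Zhang and Zhou (2016) and the swapping idea of Abbe, Bandeira, and Hall (2016). Appendix A contains the proofs.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $Y_i$ for row $i$ of $Y$, and $e_i$ for a standard basis vector. Eigenvalues are ordered by decreasing modulus. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\ll b$ means $a/b\to0$. Throughout, $N=\binom n2$.

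## 2. Rank-based spectral embedding and clustering

**Algorithm 1 (Passing to ranks).** Rank the entries $A_{ij}$, $i<j$, breaking ties by independent uniform marks $\upsilon_{ij}\in[0,1]$. Return the symmetric matrix $\widetilde R$ with zero diagonal and off-diagonal entries $\operatorname{rank}(A_{ij})/(N+1)$.

**Algorithm 2 (Spectral clustering; Cape et al., 2024).**

1. Let $\widehat U\in\mathbb R^{n\times K}$ hold $K$ leading orthonormal eigenvectors of $\widetilde R$.
2. Compute a $(1+\epsilon)$-approximate $k$-means solution with $K$ centers for the rows of $\widehat U$.
3. Assign each row to a nearest center.

We have added the last step to specify which approximate solution is returned. It cannot increase the $k$-means objective.

The next procedure runs in polynomial time and takes only $A$ and $K$ as inputs.

**Algorithm 3 (Spectral clustering with two rank scores).**

1. Put $\phi_1(x)=x$ and $\phi_2(x)=x(1-x)$. For $h=1,2$, apply $\phi_h$ entrywise to $\widetilde R$ to obtain $X_h$. Form $\widehat M_h$ from $X_h$ by setting to zero all eigenvalues of modulus less than $40\sqrt n$. Write $Y^\omega=[\widehat M_1,\ \omega\widehat M_2]\in\mathbb R^{n\times 2n}$.
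2. For $m=n,n-1,\dots,1$, put $b_m=400\sqrt{n/m}$. Call node $i$ *dense* if at least $m$ rows of $Y^1$ lie within $b_m$ of $Y^1_i$. Greedily select a maximal set of dense nodes whose rows in $Y^1$ are pairwise more than $4b_m$ apart. Stop at the first $m$ for which exactly $K$ nodes are selected, and call them *anchors*. If there is no such $m$, return any partition.
3. Let $\widehat\Delta$ be the smallest distance between two anchor rows of $\widehat M_1$. Let $\omega$ be the largest element of $\{0\}\cup\{1,\frac12,\frac14,\dots\}$ satisfying $\omega^4\le\widehat\Delta^2/m$.
4. Assign each node to a nearest anchor, measuring distance between rows of $Y^\omega$.

## 3. Data matrices with latent blocks

The nodes form $K\ge2$ blocks $\mathcal G_k$ of sizes $n_k\ge2$, with labels $g_i$ and membership matrix $\Theta\in\{0,1\}^{n\times K}$. Write $n_{\min}$ and $n_{\max}$ for the extreme sizes. The entries $A_{ij}\sim F_{g_ig_j}$, $i<j$, are independent, and the diagonal is not used. The collection $\mathcal F=\{F_{kl}=F_{lk}\}$ consists of arbitrary distributions on $\mathbb R$. All of these objects may depend on $n$.

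### 3.1 Signal strength

Define $\widetilde B_{g_ig_j}=\mathbb E\widetilde R_{ij}$ for $i\ne j$, and put

$$\gamma=|\lambda_K(\Theta\widetilde B\Theta^T)|,\qquad \Delta_{kl}^2=\sum_{q=1}^K n_q(\widetilde B_{kq}-\widetilde B_{lq})^2,\qquad \Delta=\min_{k\ne l}\Delta_{kl}.$$

The vector $w_{kl}=1_{\mathcal G_l}/n_l-1_{\mathcal G_k}/n_k$ lies in the range of $\Theta$, and $\Delta_{kl}=\|\Theta\widetilde B\Theta^Tw_{kl}\|$. Hence

$$\gamma^2(n_k^{-1}+n_l^{-1})\le\Delta_{kl}^2\le n.\tag{1}$$

The separation $\Delta$ can be large even when $\gamma=0$.

### 3.2 The extremal rank variance

For $0<p\le1$, let

$$v(p)=\frac{3-3p+p^2}{12}.$$

This is the variance of the uniform distribution on $[0,p/2]\cup[1-p/2,1]$. It decreases from $1/4$ to $1/12$. Define

$$p_\star=\frac1N\min\left\{\min_{k\ne l}\binom{n_k+n_l}{2},\ \min_{k,l,q\text{ distinct}}(n_k+n_l)n_q\right\},\qquad v_\star=v(p_\star).\tag{2}$$

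For $K=2$ the second minimum is absent, and $v_\star=1/12$. For equal blocks of growing size, $p_\star=(1+o(1))\,4/K^2$.

## 4. Clustering error and minimax risk

We use the loss $L(\widehat\Theta,\Theta)$ of Cape et al. It equals twice the fraction of misclustered nodes under the best relabeling of the estimated blocks. A bound on $\Pr[i\text{ is misclustered}]$ will mean that there is one data-dependent relabeling under which the bound holds for every $i$.

Given nominal sizes $n_1,\dots,n_K$, let $\mathcal P(\Delta_0)$ consist of all models $(\mathcal F,\Theta)$ on $n$ nodes whose block sizes are within one of the nominal sizes and which satisfy $\Delta\ge\Delta_0$. Define $\mathcal Q(\gamma_0)$ in the same way, with the condition $\gamma\ge\gamma_0$. In statements about these classes, $n_{\min}$ and $v_\star$ refer to the nominal sizes. The minimax risk of a class is

$$\mathcal R(\mathcal P)=\inf_{\widehat\Theta}\ \sup_{(\mathcal F,\Theta)\in\mathcal P}\mathbb E\,L(\widehat\Theta,\Theta).$$

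The infimum is over all estimators, whether or not they use ranks.

## 5. Main results

### 5.1 Approximating matrices of rank statistics

Let $H=N^{-1}\sum_{i<j}F_{g_ig_j}$ be the pooled distribution function. For $i<j$ define

$$Z_{ij}=H(A_{ij}-)+\upsilon_{ij}\{H(A_{ij})-H(A_{ij}-)\},\qquad Z^\star_{ij}=\frac{NZ_{ij}+1/2}{N+1},$$

and extend by symmetry. The $Z^\star_{ij}$, $i<j$, are independent and lie in $[0,1]$. Put $\zeta=\sqrt{2N}\max_{i<j}|\widetilde R_{ij}-Z^\star_{ij}|$.

**Lemma 1 (Coupling and variance bound).**

(a) $\mathbb EZ^\star_{ij}=\widetilde B_{g_ig_j}$.

(b) $\Pr[\zeta>6+\sqrt t]\le e^{-t}$ for all $t>0$.

(c) The average of $\mathbb E(Z^\star_{ij}-1/2)^2$ over any set of $pN$ pairs is at most $v(p)$.

By part (b), the dependence among the ranks amounts to a perturbation of constant order in Frobenius norm.

### 5.2 Exponential error and uniform strong consistency

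When $\gamma>0$, let $U$ hold $K$ leading orthonormal eigenvectors of $\Theta\widetilde B\Theta^T$. Let $W_\star$ minimize $\|\widehat U-UW\|_F$ over orthogonal $W$.

**Theorem 2 (Exponential error of Algorithm 2).**

(a) Suppose $\gamma\ge C\sqrt n$. For every $i$ and $0<t\le n$, with probability at least $1-3e^{-t}$,

$$\|(\widehat U-UW_\star)_i\|\le\frac1\gamma\left\{\Big(1+\frac{C\sqrt n}{\gamma}\Big)\sqrt{\frac t2}+C\sqrt K+C\sqrt{\frac n{n_{g_i}}}\right\}.$$

(b) Suppose $\eta=\sqrt{(2+\epsilon)Kn}/\gamma\le c$. Then Algorithm 2 satisfies

$$\Pr[i\text{ is misclustered}]\le3\exp\left\{-(1-C\eta)\frac{\gamma^2}{2}\Big(\frac1{n_{g_i}}+\frac1{n_{\max}}\Big)\right\}.$$

Taking $t=2\log n$ shows that $\max_i n_{g_i}^{1/2}\|(\widehat U-UW_\star)_i\|\to0$ in probability whenever $\gamma^2\gg n_{\max}(K+\log n)$. Cape et al. obtain this convergence for one specified node. Under the hypotheses of their main theorem, part (b) gives exact recovery with probability at least $1-3ne^{-c\sqrt n}$ for large $n$.

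### 5.3 Exponential error without an eigenvalue condition

**Theorem 3 (Exponential error of Algorithm 3).** Suppose $\eta=\sqrt{n/n_{\min}}\,/\Delta\le c$, and put $\kappa=(\Delta^2/n_{\min})^{1/4}$. For every node $i$, Algorithm 3 satisfies both

$$\Pr[i\text{ is misclustered}]\le\exp\{-(1-C\eta)\Delta^2/2\}\tag{3}$$

and

$$\Pr[i\text{ is misclustered}]\le\exp\{-(1-C\eta-C\kappa)\Delta^2/(8v_\star)\}.\tag{4}$$

For blocks of comparable sizes, (1) shows that $\gamma\ge C\sqrt n$ suffices, whatever the value of $K$. This is the order of the Kesten–Stigum threshold, and it is weaker than the hypothesis of Theorem 2(b) by a factor $\sqrt K$.

### 5.4 Minimax optimality

**Theorem 4 (Minimax exponent and exact recovery threshold).** Let $K\ge2$ and the nominal sizes depend on $n$.

(a) If $n/n_{\min}\ll\Delta_0^2\ll n_{\min}$, then

$$\mathcal R(\mathcal P(\Delta_0))=\exp\left\{-(1+o(1))\frac{\Delta_0^2}{8v_\star}\right\},$$

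and Algorithm 3 attains this rate.

(b) Suppose $n_{\min}\gg n/\log n$ and $\Delta_0^2/(8v_\star\log n)\to a\in(0,\infty)$. If $a>1$, Algorithm 3 recovers the partition exactly with probability tending to one, uniformly over $\mathcal P(\Delta_0)$. If $a<1$, the worst-case probability of exact recovery tends to zero for every estimator.

**Corollary 5 (Minimax exponent in terms of the eigenvalue).** Let all nominal sizes equal $n/K$, and put $c_K=3K^4/(3K^4-12K^2+16)$. If $\sqrt n\ll\gamma_0\ll n/K$, then

$$\mathcal R(\mathcal Q(\gamma_0))=\exp\{-(1+o(1))\,c_KK\gamma_0^2/n\}.$$

Algorithm 3 attains this rate. Algorithm 2 also attains it if $K\to\infty$ and $\gamma_0^2\gg(2+\epsilon)Kn$. If $K\ll\log n$ and $c_KK\gamma_0^2/(n\log n)\to a\in(0,\infty)$, the conclusions of Theorem 4(b) hold for $\mathcal Q(\gamma_0)$.

Here $c_2=3$, $c_3=243/151$, $c_4=48/37$, and $c_K\to1$. The lower bounds use absolutely continuous distributions and hold even if $\mathcal F$ is known.

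**Remark 6 (The role of the second score).** A small set of entries can have rank variance above $v_\star$. However, two blocks that are hard to distinguish by both scores must have nearly equal rank variances. Lemma 1(c) then applies to their entries together, which explains the sums $n_k+n_l$ in (2).

## 6. Discussion

### 6.1 Range of the sharp results

The condition $\Delta_0^2\ll n_{\min}$ describes weak signals. For fixed $K$ and comparable blocks, Theorem 4 covers every $\Delta_0$ with $1\ll\Delta_0\ll\sqrt n$. When $\Delta$ is of order $\sqrt n$, (3) gives exact recovery with probability $1-e^{-\Omega(n)}$, but we do not determine the optimal constant there. Our optimality statements concern the worst case over a class, and a particular $\mathcal F$ may permit a smaller error.

### 6.2 Practical considerations

The constants $40$ and $400$ in Algorithm 3 were chosen to keep the proof short, and they are too conservative for moderate $n$. Calibrating them is left for future work. Algorithm 2 involves no such constants, but we claim its optimality only when $K\to\infty$.

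## Appendix A

### A.1 Proofs: properties of rank statistics

**Proof of Lemma 1.** The entry at a uniformly chosen pair has distribution function $H$, and its mark is an independent uniform variable. The corresponding $Z$ is therefore uniform on $[0,1]$, by the distributional transform (Rüschendorf, 2009). Hence the $Z_{ij}$ have densities that sum to $N$ on $[0,1]$, and they are almost surely distinct. The map $(A_{ij},\upsilon_{ij})\mapsto Z_{ij}$ is nondecreasing in lexicographic order, so Algorithm 1 computes the ranks of the $Z_{ij}$.

(a) The distribution functions of the $Z_{ij}$ sum to $Nx$. The expected rank of $Z_{ij}$ is thus $1+N\,\mathbb EZ_{ij}-1/2$, where the last term removes the comparison with its own distribution. Divide by $N+1$.

(b) Let $\widehat G$ be the empirical distribution function of the $Z_{ij}$, and let $\Gamma=\sup_{x\in[0,1]}|\widehat G(x)-x|$. Since $\widetilde R_{ij}=N\widehat G(Z_{ij})/(N+1)$, we have $|\widetilde R_{ij}-Z^\star_{ij}|\le\Gamma+1/(2N)$. Because $\mathbb E\widehat G(x)=x$, symmetrization with independent signs $\varepsilon_j$ and Doob's $L^2$ inequality give

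$$\mathbb E\Gamma\le\frac2N\,\mathbb E\max_{m\le N}\Big|\sum_{j\le m}\varepsilon_j\Big|\le\frac4{\sqrt N}.$$

By the bounded differences inequality, $\Gamma\le\mathbb E\Gamma+\sqrt{t/(2N)}$ with probability at least $1-e^{-t}$. On that event $\zeta\le4\sqrt2+\sqrt t+(2N)^{-1/2}\le6+\sqrt t$, since $N\ge6$.

(c) The average density of the $Z_{ij}$ over the set is at most $1/p$. Among such densities, the integral of $(x-1/2)^2$ is largest for the uniform density on $[0,p/2]\cup[1-p/2,1]$. The maximum is $\{1-(1-p)^3\}/(12p)=v(p)$. Finally, $|Z^\star_{ij}-1/2|\le|Z_{ij}-1/2|$. ∎

### A.2 Proofs: row-wise perturbation bounds

The hypotheses of Theorems 2 and 3 force $n\ge49$, since $\gamma\le n$ and $\Delta\le\sqrt n$. Put $\beta=8\sqrt n$ and $r=\sqrt{n/n_{\min}}$, and note that $r\ge\sqrt K$.

For $h=1,2$, let $M_h$ be the block-constant matrix, diagonal included, whose off-diagonal entries are $\mathbb E\phi_h(Z^\star_{ij})$. Thus $M_1=\Theta\widetilde B\Theta^T$. Let $E_h$ have zero diagonal and off-diagonal entries $\phi_h(Z^\star_{ij})-(M_h)_{ij}$. Define $D_h$ by

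$$X_h=M_h+E_h+D_h.$$

Each $\phi_h$ is 1-Lipschitz from $[0,1]$ into itself. So the entries of $D_h$ are bounded in modulus by $\zeta/\sqrt{2N}$ off the diagonal and by $1$ on it.

For a unit vector $x$, Hoeffding's inequality gives $\Pr[|x^TE_hx|>t]\le2e^{-t^2}$. There is a $1/4$-net of the sphere with at most $9^n$ points, and $\|E_h\|\le2\max|x^TE_hx|$ over this net. With $t=2.5\sqrt n$ and Lemma 1(b), the event

$$\mathcal E=\{\|E_1\|\le5\sqrt n,\ \|E_2\|\le5\sqrt n,\ \zeta\le6+2\sqrt n\}$$

has probability at least $1-5e^{-4n}$. On $\mathcal E$ we have $\|D_h\|\le\zeta+1\le3\sqrt n$, so $\|E_h\|+\|D_h\|\le\beta$. Moreover, every row of $D_h$ has norm at most $\zeta/\sqrt n+1\le4$.

Now fix $h$ and drop it from the notation. For a set $S$ of nodes, let $\Pi_S$ be the coordinate projection onto $S$, and put

$$X^S=M+(I-\Pi_S)E(I-\Pi_S).$$

Let $P_S$ project onto $K$ leading eigenvectors of $X^S$. Let $Q_S$ project onto the sum of the ranges of $P_S$ and $\Theta$. Define

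$$\xi_S=\|\Pi_SEQ_S\|_F,\qquad u_S=\Big(\sum_{i\in S}n_{g_i}^{-1}\Big)^{1/2},\qquad z=\zeta+\sqrt K.$$

We write $\xi_i$ for $\xi_{\{i\}}$. If the rows of a matrix $G$ are constant within blocks, then $G_i=1_{\mathcal G_{g_i}}^TG/n_{g_i}$, and so

$$\|\Pi_SG\|_F\le u_S\|G\|.\tag{5}$$

**Lemma 7.** For fixed $S$, $i$, and $t>0$, each of the bounds $\xi_S\le\sqrt{K|S|/2}+\sqrt t$ and $\xi_i\le\sqrt{K/2}+\sqrt{t/2}$ holds with probability at least $1-e^{-t}$.

**Proof.** We use the following consequence of Hsu, Kakade, and Zhang (2012, Theorem 2.1). If $\mathbb Ee^{\langle a,x\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$, and $\mathcal A$ is a linear map, then $\|\mathcal Ax\|\le\sigma(\|\mathcal A\|_F+\sqrt{2t}\,\|\mathcal A\|)$ with probability at least $1-e^{-t}$.

Let $x$ list the entries $E_{ij}$, $i<j$, that have an endpoint in $S$. This vector is independent of $Q_S$, and Hoeffding's lemma gives $\sigma=1/2$. Condition on $Q_S$ and let $\mathcal Ax=\Pi_SEQ_S$. Then

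$$\|\mathcal A\|_F^2=\sum_{i\in S}\sum_{j\ne i}\|Q_Se_j\|^2\le2K|S|.$$

Each coordinate of $x$ occurs at most twice in $\Pi_SE$, and only once if $|S|=1$. Hence $\|\mathcal A\|\le\sqrt2$ in general, and $\|\mathcal A\|\le1$ if $|S|=1$. ∎

**Lemma 8.** Let $\tau\ge5\beta$ and $\rho=\beta/\tau$. Let $(V,\Lambda)$ collect the eigenpairs of $X$ with eigenvalues of modulus at least $\tau$, and put $\widehat M=V\Lambda V^T$. The following hold on $\mathcal E$, for all $S$, $i$, and $k\ne l$.

(a) $\|\Pi_SEV\|_F\le(1+3\rho)\xi_S+3\rho(z+\beta u_S)$.

(b) If $\tau=5\beta$, then $\|\widehat M-M\|\le6\beta$ and $\|\Pi_S(\widehat M-M)\|_F\le1.6(\xi_S+z)+6.6\beta u_S$.

(c) If $\tau=5\beta$ and $d=Mw_{kl}$, then $|e_i^T(\widehat M-M-E)d|\le Cr(\|d\|+\xi_i+\zeta+r)$.

**Proof.** (a) By Weyl's inequality, $V$ has at most $K$ columns, so $\|DV\|_F\le z$. Write $x=\|\Pi_SEV\|_F$. The eigenvalue equation reads

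$$V=MV\Lambda^{-1}+(E+D)V\Lambda^{-1}.\tag{6}$$

It gives $\|MV\Lambda^{-1}\|\le1+\rho$. By (5), it then gives $\|\Pi_SV\|_F\le(1+\rho)u_S+(x+z)/\tau$. Since $X-X^S=\Pi_SE+(I-\Pi_S)E\Pi_S+D$,

$$\|(X-X^S)V\|_F\le x+\beta\|\Pi_SV\|_F+z\le(1+\rho)(x+z+\beta u_S).$$

Let $\Psi=(I-P_S)V$. As $P_S$ commutes with $X^S$,

$$\Psi\Lambda=X^S(I-P_S)\Psi+(I-P_S)(X-X^S)V.$$

Weyl's inequality gives $\|X^S(I-P_S)\|\le\beta$, and $\|\Psi\|_F\le\|\Psi\Lambda\|_F/\tau$. Therefore

$$\|\Psi\Lambda\|_F\le\frac{1+\rho}{1-\rho}(x+z+\beta u_S)\le\tfrac32(x+z+\beta u_S).\tag{7}$$

Now $(I-Q_S)V=(I-Q_S)\Psi$, so

$$x\le\xi_S+\beta\|\Psi\|_F\le\xi_S+\tfrac32\rho(x+z+\beta u_S).$$

Solving for $x$ and using $\rho\le1/5$ proves (a).

(b) The first claim follows from $\|\widehat M-X\|\le\tau$ and $\|X-M\|\le\beta$. With $P=VV^T$, we have

$$\widehat M-M=(E+D)P-M(I-P),\qquad\|M(I-P)\|\le\tau+\beta=6\beta.\tag{8}$$

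By (5), $\|\Pi_S(\widehat M-M)\|_F\le x+z+6\beta u_S$. Insert (a) with $\rho=1/5$.

(c) Take $S=\{i\}$ and $w=w_{kl}$, so that $\beta u_S\le8r$ and $\beta\|w\|\le12r$. By (5) and (8),

$$|e_i^T(\widehat M-M-EP)d|\le(4+6\beta u_S)\|d\|\le Cr\|d\|.$$

Since $d$ lies in the range of $\Theta$, we have $Q_Sd=d$. Hence

$$e_i^TE(P-I)d=e_i^TEQ_S(P-I)Mw+e_i^TE(I-Q_S)Pd.$$

The first term has modulus at most $6\beta\|w\|\xi_i\le Cr\xi_i$. For the second, write

$$(I-Q_S)Pd=(I-Q_S)\,\Psi\Lambda\,(MV\Lambda^{-1})^Tw.$$

By (7) and (a), the second term has modulus at most $\beta\|\Psi\Lambda\|_F(1+\rho)\|w\|\le Cr(\xi_i+\zeta+r)$. ∎

### A.3 Proofs: exponential error of Algorithm 2

**Proof of Theorem 2.** Work on $\mathcal E$, with $h=1$ and $\tau=\gamma-\beta\ge5\beta$. By Weyl's inequality, we may take $V=\widehat U$ in Lemma 8. Also $\rho\le10\sqrt n/\gamma$ and $1/\tau=(1+\rho)/\gamma$.

(a) Write $M\widehat U\Lambda^{-1}=UW_0$. By (6), $\|\widehat U-UW_0\|\le\rho$. Thus $\|U^T\widehat U-W_0\|\le\rho$ and $\|(I-UU^T)\widehat U\|\le\rho$. The singular values of $U^T\widehat U$ therefore lie in $[\sqrt{1-\rho^2},1]$. Since $W_\star$ is its polar factor, $\|W_0-W_\star\|\le\rho+\rho^2\le2\rho$. Using $\|U_i\|=n_{g_i}^{-1/2}$ and (6) again,

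$$\|(\widehat U-UW_\star)_i\|\le2\rho\,n_{g_i}^{-1/2}+(\|e_i^TE\widehat U\|+4)/\tau.$$

Apply Lemma 8(a) with $S=\{i\}$, together with $\xi_i\le\sqrt{K/2}+\sqrt{t/2}$ and $\zeta\le6+\sqrt t$. This gives the stated bound. The total failure probability is at most $2e^{-t}+5e^{-4n}\le3e^{-t}$.

(b) The rows of $UW_\star$ in block $k$ equal a common vector $\mu_k$, and $\|\mu_k-\mu_l\|=\delta_{kl}:=(n_k^{-1}+n_l^{-1})^{1/2}$. From (a), $\|\widehat U-UW_\star\|_F\le3\rho\sqrt K$. The matrix $UW_\star$ is feasible for the $k$-means problem. So the matrix $\overline U$ whose rows are the fitted centers satisfies

$$\|\overline U-UW_\star\|_F\le3(1+\sqrt{1+\epsilon})\rho\sqrt K\le C\eta.$$

Hence, for each $k$, some fitted center lies within $C\eta/\sqrt{n_k}$ of $\mu_k$. For small $c$ these $K$ centers are distinct, so they are all of the centers. Label them accordingly.

If $i\in\mathcal G_k$ is assigned to $l\ne k$, the triangle inequality gives

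$$\|\widehat U_i-\mu_k\|\ge(\tfrac12-C\eta)\delta_{kl}\ge(\tfrac12-C\eta)\delta,\qquad\delta^2:=n_k^{-1}+n_{\max}^{-1}.$$

Both $\sqrt K$ and $\sqrt{n/n_k}$ are at most $\eta\gamma\delta$. So the bound in (a) excludes this event when $t=(1-C'\eta)\gamma^2\delta^2/2$ and $C'$ is a large absolute constant. By (1), $t\le n$. ∎

### A.4 Proofs: exponential error of Algorithm 3

Let $\mathcal E'$ be the event that $\mathcal E$ holds and $\xi_S\le\sqrt{K|S|/2}+2\sqrt n$ for all $S$ and both scores. By Lemma 7, it fails with probability at most $(5+2^{n+1})e^{-4n}\le e^{-2n}$. Let $\mu_k^\omega$ be the common row of $[M_1,\omega M_2]$ in block $k$. For every $\omega$, these $K$ vectors are at least $\Delta$ apart.

**Lemma 9 (Accuracy of the anchors).** Assume the hypothesis of Theorem 3, and put $\bar\kappa=\min\{1,\kappa\}$. On $\mathcal E'$, Algorithm 3 finds anchors, which can be labeled $a_1,\dots,a_K$ so that $\|Y^1_{a_k}-\mu^1_k\|\le Cr$. Moreover, $\bar\kappa/4\le\omega\le2\bar\kappa$.

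**Proof.** Let $G=Y^1-[M_1,M_2]$. If $|S|\le n_{\min}$, then $\xi_S\le3\sqrt n$, $z\le4\sqrt n$, and $u_S\le1$. Lemma 8(b) therefore gives

$$\|G\|\le100\sqrt n,\qquad\|\Pi_SG\|_F\le64\sqrt{2n}\le100\sqrt n.$$

Call $i$ *good* if $\|G_i\|\le200r$. The second bound shows that fewer than $n_{\min}/4$ nodes in total are not good.

Let $m\ge m_0:=\lceil n_{\min}/2\rceil$, so that $b_m\le Cr$. The ball of radius $b_m$ about a dense row contains at least $m/2$ good rows. Since $\Delta\ge r/c$, these all come from a single block $k$, to which we *attach* the dense node. In particular, $m\le2n_k$. The average of these good rows is within $\|G\|\sqrt{2/m}\le b_m$ of $\mu_k^1$, so the dense row is within $2b_m$ of $\mu^1_k$. Consequently, the selected nodes are attached to distinct blocks.

At $m=m_0$ every good node is dense, since its block contains at least $m_0$ good rows within $400r\le b_{m_0}$ of it. By maximality, each good row is within $4b_{m_0}$ of a selected row. As $\Delta\ge r/c$, that selected node is attached to the block of the good node. So exactly $K$ nodes are selected at $m_0$.

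The search therefore stops at some $m\in[n_{\min}/2,\,2n_{\min}]$, with one anchor attached to each block. This proves the first claim. It also gives $|\widehat\Delta-\Delta|\le Cr\le\Delta/2$, so $\kappa^4/8\le\widehat\Delta^2/m\le8\kappa^4$. The bounds on $\omega$ follow. ∎

$$(\star)$$

**Proof of Theorem 3.** Fix $i\in\mathcal G_k$. Let $\mathcal E_i$ be the event that $\mathcal E'$ holds, $\zeta\le C\Delta$, and $\xi_i\le C\Delta$ for both scores. Lemmas 1 and 7 with $t=2\Delta^2$, together with $\Delta^2\le n$, give $\Pr[\mathcal E_i^c]\le4e^{-2\Delta^2}$.

By Lemma 9, on $\mathcal E_i$ the weight lies in a deterministic set of at most four values. Fix one such value $\omega\le1$ and a block $l\ne k$. Put

$$d=\mu^\omega_l-\mu^\omega_k=(M_1w_{kl},\ \omega M_2w_{kl}),\qquad y=Y^\omega_i-\mu^\omega_k.$$

*Reduction to an independent sum.* Suppose that $\mathcal E_i$ holds, this weight is chosen, and $i$ is assigned to $a_l$. Each anchor row of $Y^\omega$ is within $Cr$ of its $\mu^\omega$. Expanding $\|Y_i^\omega-Y_{a_l}^\omega\|^2\le\|Y_i^\omega-Y_{a_k}^\omega\|^2$ therefore gives

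$$\langle y,d\rangle\ge\tfrac12\|d\|^2-Cr(\|d\|+\|y\|).$$

Lemma 8(b) gives $\|y\|\le C\Delta$, and $r=\eta\Delta\le\eta\|d\|$. Applying Lemma 8(c) to both scores, we obtain

$$T:=e_i^TE_1M_1w_{kl}+\omega^2e_i^TE_2M_2w_{kl}\ \ge\ (\tfrac12-C\eta)\|d\|^2.\tag{9}$$

We now bound the unconditional probability of (9). Let $\psi(x)=(x,\ \omega x(1-x))$. Write $\mathbb E_{kq}$ for expectation under the law of $Z^\star$ in block pair $(k,q)$, and put $s_q=\mathbb E_{lq}\psi-\mathbb E_{kq}\psi\in\mathbb R^2$. Then

$$T=\sum_{j\ne i}\big\langle\psi(Z^\star_{ij})-\mathbb E\psi(Z^\star_{ij}),\,s_{g_j}\big\rangle,\qquad\sum_qn_q\|s_q\|^2=\|d\|^2,$$

and the summands of $T$ are independent.

*The bound (3).* The curve $\psi([0,1])$ lies in a disk of diameter one, because

$$(x-\tfrac12)^2+\omega^2x^2(1-x)^2\le(x-\tfrac12)^2+x(1-x)=\tfrac14.$$

The $j$-th summand thus has range at most $\|s_{g_j}\|$. By Hoeffding's inequality, (9) has probability at most

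$$\exp\{-(1-C\eta)\|d\|^2/2\}.\tag{10}$$

Sum over $l$ and $\omega$, and add $\Pr[\mathcal E_i^c]$. The resulting prefactor is at most $8K$. It is absorbed into the exponent, since $\log(8K)\le Cr^2=C\eta^2\Delta^2$. This proves (3).

*The bound (4).* We may assume $\kappa\le1$. If $\|d\|^2\ge3\Delta^2$, then (10) suffices, because $1/(8v_\star)\le3/2$. Otherwise $\|s_q\|\le\sqrt3\,\kappa^2$ for every $q$. Put

$$\sigma^2_{kq}=\mathbb E_{kq}(Z^\star-\tfrac12)^2=\tfrac14-\mathbb E_{kq}\phi_2.$$

Since $\omega\ge\kappa/4$, we have $|\sigma^2_{kq}-\sigma^2_{lq}|\le\|s_q\|/\omega\le7\kappa$ for all $q$. There are two cases.

1. If $q\notin\{k,l\}$, apply Lemma 1(c) to the pairs between $\mathcal G_k\cup\mathcal G_l$ and $\mathcal G_q$. By (2), a weighted average of $\sigma^2_{kq}$ and $\sigma^2_{lq}$ is at most $v_\star$.
2. If $q\in\{k,l\}$, apply it to the pairs inside $\mathcal G_k\cup\mathcal G_l$. A weighted average of $\sigma^2_{kk}$, $\sigma^2_{kl}$, and $\sigma^2_{ll}$ is at most $v_\star$.

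In both cases $\sigma^2_{kq}\le v_\star+14\kappa$. A summand with $g_j=q$ has standard deviation at most $\|s_q\|(\sigma_{kq}+\omega)$, and $\omega\le2\kappa$. Hence $\operatorname{Var}T\le(v_\star+C\kappa)\|d\|^2$. Each summand is at most $2\kappa$ in modulus. By Bernstein's inequality, (9) has probability at most

$$\exp\left\{-\frac{(1-C\eta)\|d\|^2}{8(v_\star+C\kappa)}\right\}.$$

Since $\|d\|\ge\Delta$ and $v_\star\ge1/12$, the same union bound proves (4). ∎

### A.5 Proofs: minimax optimality

Assume $n/n_{\min}\ll\Delta_0^2\ll n_{\min}$, and fix $\varepsilon\in(0,1)$. We first construct a least favorable collection $\mathcal F$.

Choose indices attaining the minimum in (2), and write $p=p_\star$ and $v=v_\star$. Let $F_0$ be uniform on $[0,p/2]\cup[1-p/2,1]$. Define

$$dF_\pm=\{1\pm\theta(x-\tfrac12)\}\,dF_0,\qquad\theta=\frac{(1+\varepsilon)\Delta_0}{2v\sqrt{n_0}}\to0,$$

where $n_0$ and the use of $F_\pm$ depend on which term attains the minimum.

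- **Case I: $pN=\binom{n_k+n_l}{2}$.** Put $n_0=n_k+n_l$, $F_{kk}=F_{ll}=F_+$, and $F_{kl}=F_-$.
- **Case II: $pN=(n_k+n_l)n_q$.** Put $n_0=n_q$, $F_{kq}=F_+$, and $F_{lq}=F_-$.

Call these $pN$ node pairs *critical*. The remaining pairs are of three types. Type 1 has an endpoint in $\mathcal G_k\cup\mathcal G_l$. Type 2 joins two different blocks outside $\{k,l\}$. Type 3 lies within one block outside $\{k,l\}$.

Divide $(p/2,1-p/2)$ from left to right into intervals $J_1,J_2,J_3$ whose lengths are the fractions of pairs of each type under the nominal sizes. Give pairs of type $j$ the uniform distribution on $J_j$, and let $x_j$ be its midpoint.

**Lemma 10 (The construction is admissible).** Let $\Theta$ have the nominal sizes, or let it result from such a membership matrix by moving one node from block $k$ to block $l$. For large $n$, $(\mathcal F,\Theta)\in\mathcal P(\Delta_0)$. If the nominal sizes are equal, then also $\gamma\ge\Delta_0\sqrt{n/(2K)}$.

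**Proof.** With $\theta=0$ and the nominal sizes, the pooled distribution is uniform. Moving one node affects a fraction $2/n$ of the pairs. Therefore $|H(x)-x|\le\theta+2/n$ on $[0,1]$. By Lemma 1(a),

$$\widetilde B_{ab}=\frac{N\int H\,dF_{ab}+1/2}{N+1}.$$

So $\widetilde B_{ab}$ depends on $(a,b)$ only through $F_{ab}$, and it is uniformly within $o(1)$ of the mean of $F_{ab}$. The values $B_\pm$ that correspond to $F_\pm$ satisfy

$$B_+-B_-=\frac{2N\theta}{N+1}\int H(x)(x-\tfrac12)\,dF_0=(2v+o(1))\theta.$$

Hence $\Delta_{kl}=(1+\varepsilon+o(1))\Delta_0$.

For $K\ge3$ we check the other pairs of blocks. The two smallest blocks contain at most $2n/3$ nodes, so $p\le4/9$ and $x_3-x_1\ge(1-p)/2\ge5/18$.

- Let $a\notin\{k,l\}$ and $b\in\{k,l\}$, with $(a,b)$ not critical. Then $\widetilde B_{aa}-\widetilde B_{ba}=x_3-x_1+o(1)$.
- If instead $(a,b)$ is critical, then $(\widetilde B_{aa}-\widetilde B_{ba})+(\widetilde B_{ab}-\widetilde B_{bb})=x_3-x_1+o(1)$.
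- Let $a,b\notin\{k,l\}$ be distinct. At least one of them is not among the minimizing indices, and minimality makes that block at least as large as each of $\mathcal G_k$ and $\mathcal G_l$. Thus $n_k+n_l\le2n/3$, and $\widetilde B_{aa}-\widetilde B_{ba}=(|J_2|+|J_3|)/2+o(1)\ge1/18-o(1)$.

In each case $\Delta_{ab}\ge\sqrt{n_{\min}}/20\gg\Delta_0$ for large $n$. This proves the first claim.

With equal nominal sizes, Case I applies. The vector $e_k-e_l$ is an eigenvector of $\widetilde B$ with eigenvalue $B_+-B_-=o(1)$. For $K=2$ the other eigenvalue is $1+o(1)$.

Suppose $K\ge3$. Nonzero vectors supported outside $\{k,l\}$ with zero sum are eigenvectors with eigenvalue at least $1/18-o(1)$. The remaining invariant plane is spanned by $e_k+e_l$ and $\sum_{a\ne k,l}e_a$. We have $x_3\ge x_2\ge1/2$, because $|J_1|\ge|J_3|$. We also have $x_1=(1-|J_2|-|J_3|)/2\le4/9+o(1)$. In the normalized basis of the plane, $\widetilde B$ has diagonal entries $\alpha_1=1+o(1)$ and $\alpha_2\ge(K-2)(\frac12-o(1))$. Its off-diagonal entry is nonnegative and equals

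$$\sqrt{2(K-2)}\,(x_1+o(1))\le(\tfrac89+o(1))\sqrt{\alpha_1\alpha_2}.$$

Both eigenvalues on this plane are therefore at least $1/18-o(1)$.

It follows that $|\lambda_K(\widetilde B)|=B_+-B_-$. Hence

$$\gamma\ge(n/K-1)(B_+-B_-)=(1+\varepsilon+o(1))\Delta_0\sqrt{n/(2K)}.\qquad∎$$

**Lemma 11 (A testing bound).** Let $\mathcal L$ be the sum of $\log(dF_-/dF_+)$ over $n'=(1+o(1))n_0$ independent draws from $F_+$. Then

$$\Pr[\mathcal L\ge1]\ge\pi_n:=\exp\{-(1+\varepsilon)^2(1+o(1))\Delta_0^2/(8v)\}.$$

The same holds if the roles of $F_+$ and $F_-$ are exchanged in any of the summands.

**Proof.** The reflection $x\mapsto1-x$ exchanges $F_+$ and $F_-$, which proves the last sentence. Put

$$\alpha=\int\sqrt{dF_+\,dF_-}=\int\sqrt{1-\theta^2(x-\tfrac12)^2}\,dF_0=1-\tfrac12\theta^2v+O(\theta^4).$$

Let $\mathbb E_*$ denote expectation when the draws instead have law $\sqrt{dF_+dF_-}/\alpha$. Under this law the summands are symmetric and of size $O(\theta)$, and $\mathcal L$ has variance $s^2\asymp\Delta_0^2\to\infty$. By the central limit theorem, the event $\{1\le\mathcal L\le s\}$ eventually has probability at least $1/4$ under this law. Changing measure,

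$$\Pr[\mathcal L\ge1]\ge\alpha^{n'}\,\mathbb E_*\big[e^{-\mathcal L/2}\,1\{1\le\mathcal L\le s\}\big]\ge\tfrac14\alpha^{n'}e^{-s/2}.$$

Finally, $n_0\theta^2v/2=(1+\varepsilon)^2\Delta_0^2/(8v)$ and $s=o(\Delta_0^2)$. ∎

$$(\star)$$

**Proof of Theorem 4.** *Upper bounds.* Over $\mathcal P(\Delta_0)$, the quantity $\eta$ in Theorem 3 tends to zero uniformly. Changing each block size by at most one changes $v_\star$ by $o(1)$. If $\Delta^2\ge3\Delta_0^2$, use (3). Otherwise $\kappa\to0$, and we use (4). In both cases every node is misclustered with probability at most $\exp\{-(1-o(1))\Delta_0^2/(8v)\}$. Averaging over nodes gives the upper bound in (a). Summing over nodes gives the case $a>1$ of (b).

*Lower bound in (a).* Consider an estimator with labels $\widehat g$ and worst-case risk $R$. Under every model in the class, it misclusters at most $nR/2$ nodes in expectation.

Draw a labeling $g$ uniformly among those with the nominal sizes. Draw distinct nodes $i,j$ uniformly from its block $k$, and let $g'$ be $g$ with $i$ moved to block $l$. By Lemma 10, both models are in the class. Given $(g,i,j)$, test $g$ against $g'$ by choosing $g$ exactly when $\widehat g_i=\widehat g_j$.

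The two laws differ in $n_0$ or $n_0-1$ entries, and their log-likelihood ratio is as in Lemma 11. The two error probabilities therefore sum to at least

$$\int\min(d\mathbb P_g,d\mathbb P_{g'})\ge\mathbb P_g[\mathcal L\ge0]\ge\pi_n.$$

On the other hand, an error of either kind requires that $i$ or $j$ be misclustered. Given $g$, each of $i,j$ is uniform on its block, and the same is true given $g'$. Averaging over $(g,i,j)$ yields $\pi_n\le2nR/(n_{\min}-1)$. Since $\log(n/n_{\min})=o(\Delta_0^2)$ and $\varepsilon$ is arbitrary, (a) follows.

*Lower bound in (b).* Choose $\varepsilon$ and $a'$ with $(1+\varepsilon)^2a<a'<1$, and put $t=\lceil n^{a'}\rceil=o(n_{\min})$. From a labeling with the nominal sizes, take a set $\mathcal T$ consisting of $t$ nodes of block $k$ and $t$ nodes of block $l$. Keep the labels outside $\mathcal T$ fixed, and place the uniform prior on the balanced labelings of $\mathcal T$. These labelings give distinct partitions, since every block has nodes outside $\mathcal T$. The Bayes probability of exact recovery is thus at most the probability that the true labeling maximizes the likelihood among them.

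For $i\in\mathcal T$, let $\mathcal L_i$ be the log-likelihood ratio for switching the label of $i$, computed from the entries between $i$ and $\mathcal T^c$. Given the true labeling, these variables are independent. By Lemma 11, each is at least $1$ with probability at least $\pi_n$, and $t\pi_n\to\infty$. So with probability tending to one there are $i,j\in\mathcal T$ in different blocks with $\mathcal L_i,\mathcal L_j\ge1$. Take the first such pair.

Swapping $i$ and $j$ changes the log-likelihood by $\mathcal L_i+\mathcal L_j+\mathcal L'$. Here $\mathcal L'$ is a sum of at most $4t$ independent terms from entries inside $\mathcal T$, and those entries are independent of the choice of $(i,j)$. Each term has mean and variance $O(\theta^2)$. As $t\theta^2=O(t\log n/n_{\min})\to0$, we get $\mathcal L'\to0$ in probability. The swap therefore strictly increases the likelihood with probability tending to one. ∎

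**Proof of Corollary 5.** Put $\Delta_0^2=2K\gamma_0^2/n$. The hypotheses give $K\ll\Delta_0^2\ll n/K$. Also $p_\star=(1+o(1))\,4/K^2$, so

$$\Delta_0^2/(8v_\star)=(1+o(1))\,c_KK\gamma_0^2/n.$$

By (1), $\mathcal Q(\gamma_0)\subset\mathcal P((1-o(1))\Delta_0)$, so the upper bounds of Theorem 4 apply. By Lemma 10, the models used in both lower bounds belong to $\mathcal Q(\gamma_0)$. The claim about Algorithm 2 follows from Theorem 2(b) and $c_K\to1$. ∎
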